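\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}

\title{Detectability via nonuniform complete observability with a fixed window: the exact trade-off between nonuniformity and gain size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite-dimensional linear time-varying systems on the real line that are nonuniformly completely observable with a window independent of the initial time. We attach two exponents to an observer: the nonuniformity $\delta$ of its error, and the exponential growth $\gamma$ of the local $L^2$ norm of its gain. We determine exactly which pairs $(\delta,\gamma)$ are guaranteed by the exponents in the Gramian and growth bounds. They form the union of two explicit quadrants. Each such pair is attained at any decay rate by a causal gain, without assuming bounded growth. Every other pair fails, at all rates, for some system of dimension at most two. We also show that detectability can be lost if the window tends to infinity.
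\end{abstract}

\section{Introduction}\label{sec-intro}

The subject of this article is state estimation for the system
\begin{equation}\label{sys}
\dot x(t)=A(t)x(t),\qquad y(t)=C(t)x(t),\qquad t\in\R,
\end{equation}
with state $x(t)\in\R^n$ and output $y(t)\in\R^m$. All coefficients and gains are assumed to be measurable and locally bounded. We ask what an observer can achieve when the observability Gramians are allowed to degenerate exponentially in $|t|$.

This setting was introduced for controllability by Huerta, Monz\'on and Robledo \cite{HMR}, and was carried over to observability in \cite{H,HM}. The main theorem of Huerta and Monz\'on \cite{HM} states that nonuniform complete observability implies nonuniform exponential detectability. Our aim is to find the sharp quantitative form of this implication.

We use the following notation. The Euclidean norm is $|\cdot|$, the induced norm is $\|\cdot\|$, and $\Phi_V$ is the transition matrix of $\dot x=V(t)x$. Symmetric matrices are ordered as quadratic forms. We write $X\lesssim Y$ if $X\le KY$, where $K$ may depend on the system and on fixed parameters, but not on the times, indices or solutions involved. We write $X\asymp Y$ if $X\lesssim Y\lesssim X$. In particular, $e^{|t|}\asymp e^{|s|}$ when $|t-s|$ is bounded by a fixed number.

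\subsection{Observability}

The two observability Gramians of \eqref{sys} are
\[
M(s,t)=\int_s^t\Phi_A^\top(\tau,s)C^\top(\tau)C(\tau)\Phi_A(\tau,s)\,d\tau,
\qquad
N(s,t)=\Phi_A^\top(s,t)M(s,t)\Phi_A(s,t).
\]
The system is \emph{completely observable} (CO) if for each $s$ there is $t>s$ with $M(s,t)>0$. Kalman's \emph{uniform complete observability} \cite{Kalman} asks for two-sided bounds on both Gramians over the intervals $[t,t+\sigma]$, independently of $t$. \emph{Nonuniform complete observability} (NUCO) lets these four bounds deteriorate exponentially in $|t|$. The exponents are $\nu_0,\nu_1$ for the lower and upper bounds on $M$, and $\bar\nu_0,\bar\nu_1$ for those on $N$. The bounds are required once $\sigma$ exceeds a threshold, which we call the \emph{window}; see Definition \ref{def-nuco}.

\subsection{Detectability}

The error $e=x-\hat x$ of the observer $\dot{\hat x}=A\hat x+L(y-C\hat x)$ solves $\dot e=(A-LC)e$. The system is \emph{nonuniformly exponentially detectable} (NUED) if there are a gain $L$ and constants $K\ge1$, $\beta>0$, $\delta\ge0$ such that
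\begin{equation}\label{error}
\|\Phi_{A-LC}(t,s)\|\le Ke^{\delta|s|}e^{-\beta(t-s)}\qquad\text{for all }t\ge s.
\end{equation}
We call $\beta$ the rate and $\delta$ the nonuniformity.

In the uniform theory one obtains $\delta=0$ at any rate \cite{IMK72,IMK75}. Explicit gains are given by inverses of weighted Gramians \cite{Kleinman,Cheng}, \cite[Chapters 14--15]{Rugh}; see \cite{Zhou} for unbounded coefficients. For bounded coefficients, stabilizability is characterized by finite cost conditions in \cite{AIW}, and uniform detectability in the presence of an exponential dichotomy is studied in \cite{Tranninger}.

The result closest to ours is \cite[Theorem 9]{HM}, quoted above. Its proof applies a Riccati argument \cite[Theorem 10]{HM} to the dual system. That step assumes nonuniform bounded growth with some exponent $\eta$, and the nonuniformity stated there corresponds to
\begin{equation}\label{old}
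\delta=5\eta+2\bar\nu_0+3\bar\nu_1 .
\end{equation}
Neither statement includes a bound on the gain. The converse implication is studied, under additional hypotheses, in \cite{HM2}.

\subsection{Novelty of this work}

We measure the gain by an exponent $\gamma$ such that
\begin{equation}\label{gain}
\Big(\int_t^{t+1}\|L(\tau)\|^2\,d\tau\Big)^{1/2}\le Ke^{\gamma|t|}\qquad\text{for all }t\in\R.
\end{equation}
The $L^2$ norm is the natural choice, since the Gramians control the output only in that norm.

Our main result, Theorem \ref{main}, concerns NUCO systems with a fixed window. Let $\eta$ be the exponent in the nonuniform Kalman property \eqref{kalman}, with $\eta=\infty$ if that property is not imposed. Put $g=\min\{\eta,\nu_0+\nu_1\}$ and
\begin{equation}\label{corners}
\delta_M=\nu_0+g+\min\{\nu_1,\bar\nu_1\},\qquad
\delta_N=\min\big\{\bar\nu_0+\bar\nu_1,\ \max\{g,\bar\nu_0+\nu_1\}\big\}.
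\end{equation}
Then every system with these exponents has a gain satisfying \eqref{error} and \eqref{gain} if and only if
\[
(\delta\ge\delta_M\ \text{ and }\ \gamma>\nu_0)\qquad\text{or}\qquad(\delta\ge\delta_N\ \text{ and }\ \gamma>\bar\nu_0).
\]
The inequalities for $\gamma$ become non-strict precisely when one of $\eta$, $\nu_0+\nu_1$, $\bar\nu_0+\nu_1$ vanishes. The rate $\beta$ can be prescribed freely.

Thus bounded growth is not needed, and \eqref{old} is replaced by the optimal value $\min\{\delta_M,\delta_N\}$, which is at most $\bar\nu_0+\bar\nu_1$. Moreover, the best nonuniformity can depend discontinuously on the size allowed for the gain. Take, for instance, $(\nu_0,\nu_1,\bar\nu_0,\bar\nu_1,\eta)=(1,1,2,1,2)$, for which \eqref{old} equals $17$. No observer is guaranteed if $\gamma\le1$. The best guaranteed nonuniformity is $4$ if $1<\gamma\le2$, and it is $3$ if $\gamma>2$.

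The quadrant of $\delta_N$ is reached by a variant of the classical Gramian gain. The quadrant of $\delta_M$ needs a further construction, in which each measurement is weighted according to the smallest eigenvalue of the information already collected. The key point is that this weight cannot stay below its maximum for long (Lemma \ref{lem-return} and Proposition \ref{prop-weight}). Two ingredients come from least-squares estimation. Adapting a weight to the size of the covariance is the idea behind bounded-gain forgetting \cite{SL}, and the determinant of the information matrix is used as a potential in \cite{LW}.

The restriction on the window deserves a comment. In \cite{HM} the window may depend arbitrarily on the initial time. Proposition \ref{prop-window} shows that NUCO is then equivalent to CO and does not imply NUED. Hence \cite[Theorem 9]{HM} needs a restriction of this kind, and no window tending to infinity can be allowed.

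\subsection{Structure of the article}

Section \ref{sec-prelim} defines the class of systems and rewrites its bounds in terms of output energy. Section \ref{sec-examples} constructs three families in this class, and Section \ref{sec-detect} derives the limits that they impose on every observer. Section \ref{sec-main} contains the main theorem, its proof, two consequences, and the counterexample for growing windows. Section \ref{sec-concl} closes with some open questions.

\section{Observability: basic notions and preliminaries}\label{sec-prelim}

\subsection{Nonuniform complete observability}

\begin{definition}[\cite{HM}]\label{def-nuco}
The system \eqref{sys} is \textnormal{NUCO} with exponents $\nu_0,\nu_1,\bar\nu_0,\bar\nu_1\in[0,\infty)$ and window $\sigma_0\colon\R\to(0,\infty)$ if there are positive functions $\vartheta_0,\vartheta_1,\varrho_0,\varrho_1$ such that, for all $t\in\R$ and $\sigma\ge\sigma_0(t)$,
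\begin{align}
e^{-2\nu_0|t|}\vartheta_0(\sigma)I&\le M(t,t+\sigma)\le e^{2\nu_1|t|}\vartheta_1(\sigma)I,\label{M}\\
e^{-2\bar\nu_0|t|}\varrho_0(\sigma)I&\le N(t,t+\sigma)\le e^{2\bar\nu_1|t|}\varrho_1(\sigma)I.\label{N}
\end{align}
\end{definition}

We say that the window is \emph{fixed} if $\sigma_0$ is constant. A bounded window can always be replaced by a fixed one. Except in Subsection \ref{sec-counter}, the inequalities \eqref{M} and \eqref{N} are understood with a fixed window $\sigma_0$.

The plant has the \emph{nonuniform Kalman property} \cite{HMR} with exponent $\eta\ge0$ if
\begin{equation}\label{kalman}
\|\Phi_A(t,\tau)\|\le e^{\eta|\tau|}\alpha(|t-\tau|)\qquad\text{for all }t,\tau\in\R,
\end{equation}
where $\alpha$ is bounded on bounded sets. \emph{Nonuniform bounded growth} is the special case in which $\alpha$ grows at most exponentially. By convention, $\eta=\infty$ means that \eqref{kalman} is not imposed.

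\begin{definition}
Let $\bnu=(\nu_0,\nu_1,\bar\nu_0,\bar\nu_1,\eta)\in[0,\infty)^4\times[0,\infty]$. The class $\cO(\bnu)$ consists of all systems \eqref{sys}, of any dimensions, that satisfy \eqref{M} and \eqref{N} with some fixed window, together with \eqref{kalman}.
\end{definition}

Throughout the article we write
\begin{gather*}
\kappa_0=\min\{\nu_0,\bar\nu_0\},\qquad \kappa_1=\min\{\nu_1,\bar\nu_1\},\\
g=\min\{\eta,\nu_0+\nu_1\},\qquad g_0=\min\{g,\bar\nu_0+\bar\nu_1\}.
\end{gather*}
We call $\bnu$ \emph{degenerate} if $\eta=0$ or $\kappa_0+\nu_1=0$.

\subsection{Output energy}

For an interval $J$ and a solution $x$ of $\dot x=Ax$, let
\[
G_J(x)=\int_J|C(\tau)x(\tau)|^2\,d\tau .
\]
This is a quadratic form on the $n$-dimensional space of solutions. It increases with $J$, and
\[
G_{[s,t]}(x)=x(s)^\top M(s,t)x(s)=x(t)^\top N(s,t)x(t).
\]
Hence \eqref{M} holds if and only if, for each fixed $T>0$,
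\begin{align}
|x(t)|^2&\lesssim e^{2\nu_0|t|}G_{[t,t+\sigma_0]}(x),\tag{$M_0$}\label{M0}\\
G_{[t,t+T]}(x)&\lesssim e^{2\nu_1|t|}|x(t)|^2.\tag{$M_1$}\label{M1}
\end{align}
Likewise, \eqref{N} holds if and only if, for each fixed $T>0$,
\begin{align}
|x(t)|^2&\lesssim e^{2\bar\nu_0|t|}G_{[t-\sigma_0,t]}(x),\tag{$N_0$}\label{N0}\\
G_{[t-T,t]}(x)&\lesssim e^{2\bar\nu_1|t|}|x(t)|^2.\tag{$N_1$}\label{N1}
\end{align}

\begin{lemma}\label{lem-growth}
Assume \eqref{M} and \eqref{kalman}, and fix $T>0$. Then every solution satisfies $|x(t)|\lesssim e^{g|s|}|x(s)|$ for $s\le t\le s+T$.
\end{lemma}

\begin{proof}
If $g=\eta$, this follows from \eqref{kalman}. Otherwise \eqref{M0} and \eqref{M1} give
\[
|x(t)|^2\lesssim e^{2\nu_0|s|}G_{[s,s+T+\sigma_0]}(x)\lesssim e^{2(\nu_0+\nu_1)|s|}|x(s)|^2.\qedhere
\]
\end{proof}

\section{Examples}\label{sec-examples}

We fix $\bnu$ and construct three families of single-output systems in $\cO(\bnu)$. The last two use the sparse set $\cS=\{3!,4!,5!,\dots\}$. For $j\in\Z$, we call the interval $[j,j+1)$ \emph{special} if $j\in\cS$ and \emph{ordinary} otherwise. Every closed interval of length $3$ contains an ordinary interval.

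Let $j_1<\dots<j_k$ be the elements of $\cS$ whose intervals meet the segment between $\tau$ and $t$. Since $j_i\le2(j_i-j_{i-1})$ for $i\ge2$, we have
\begin{equation}\label{sparse}
j_1+\dots+j_k\le j_1+2(j_k-j_1)\le|\tau|+3|t-\tau|+2 .
\end{equation}

\subsection{Example 1}

Consider the scalar system
\begin{equation}\label{ex1}
\dot x=a(t)x,\qquad y=\sqrt{2a(t)}\,e^{-\kappa_0|t|}x ,
\end{equation}
where either $a\equiv1$, or $\bnu$ is nondegenerate and $a(t)=\log(3+|t|)$. As $(x^2)'=2ax^2$, for fixed $T$ we have
\[
G_{[s,t]}(x)\asymp e^{-2\kappa_0|t|}\big(x(t)^2-x(s)^2\big),\qquad s\le t\le s+T .
\]
Since $a\ge1$, this gives \eqref{M0}, \eqref{N0} and \eqref{N1} with $\sigma_0=1$. For $a\equiv1$, the bounds \eqref{M1} and \eqref{kalman} are clear.

In the second case $\Phi_A(t,\tau)\le(3+|\tau|+|t-\tau|)^{|t-\tau|}$, so \eqref{kalman} holds with any positive exponent. Choosing the exponent $\min\{\eta,\kappa_0+\nu_1\}>0$ gives \eqref{M1} as well. Thus \eqref{ex1} belongs to $\cO(\bnu)$ in both cases. In the second case $\Phi_A(t,0)$ grows faster than any exponential, so the plant does not have nonuniform bounded growth.

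\subsection{Example 2}

In this example the state grows by the factor $e^{g_0j}$ while the output is switched off. We first choose $h\in[-g_0,g_0]$ so that $u_-=\min\{0,h\}$ and $u_+=u_-+g_0$ satisfy
\begin{equation}\label{levels}
u_+\le\kappa_1+\min\{\bar\nu_0,\ \nu_0+h\},\qquad
u_-\ge\kappa_1-\min\{\bar\nu_1,\ \nu_1-h\}.
\end{equation}
If $g_0\le\kappa_0+\kappa_1$, then $h=0$ works. Otherwise put $\omega=g_0-\kappa_0-\kappa_1>0$. Since
\begin{equation}\label{g0}
g_0\le\nu_0+\nu_1\qquad\text{and}\qquad g_0\le\bar\nu_0+\bar\nu_1,
\end{equation}
only two cases are possible.
\begin{itemize}
\item If $(\kappa_0,\kappa_1)=(\nu_0,\bar\nu_1)$, take $h=\omega$. Then $u_+=\kappa_1+\nu_0+h$ and $u_-=\kappa_1-\bar\nu_1$.
\item If $(\kappa_0,\kappa_1)=(\bar\nu_0,\nu_1)$, take $h=-\omega$. Then $u_+=\kappa_1+\bar\nu_0$ and $u_-=\kappa_1-\nu_1+h$.
\end{itemize}
In each case, the other two inequalities contained in \eqref{levels} are exactly \eqref{g0}.

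Let $u\colon[0,1]\to[u_-,u_+]$ be the piecewise affine function with values $0,u_-,u_+,h$ at $0,\frac13,\frac23,1$. For $t\in[j,j+1)$, define a scalar system by
\begin{equation}\label{ex2}
(A(t),C(t))=
\begin{cases}
(0,\ e^{\kappa_1|j|}),& j\notin\cS,\\
(j\,u'(t-j),\ 0),& j\in\cS .
\end{cases}
\end{equation}
On a special interval, $\log|x|$ oscillates by $g_0j$. By \eqref{sparse}, the plant has nonuniform bounded growth with exponent $g_0\le\eta$.

We check the four energy bounds with $\sigma_0=3$ and a fixed $T\ge3$. For $t$ in a bounded set, they follow from continuity and positivity of the Gramians. So we may assume that $[t-T,t+T]$ meets at most one special interval $[j,j+1)$. Let $\tau\in[t-T,t+T]$ lie in an ordinary interval. Then $|y(\tau)|\asymp e^{\theta|t|}|x(t)|$, where $\theta$ is as follows.
\begin{itemize}
\item If the segment between $t$ and $\tau$ meets no special interval, then $\theta=\kappa_1$.
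\item If $t<j+1\le\tau$, then $\theta=\kappa_1+h-\bar u$ for some $\bar u\in[u_-,u_+]$.
\item If $\tau<j\le t$, then $\theta=\kappa_1-\bar u$ for some $\bar u\in[u_-,u_+]$.
\end{itemize}
By \eqref{levels}, we have $\theta\in[-\nu_0,\nu_1]$ for $\tau\ge t$ and $\theta\in[-\bar\nu_0,\bar\nu_1]$ for $\tau\le t$. Integration in $\tau$ gives the four bounds, so \eqref{ex2} belongs to $\cO(\bnu)$.

\subsection{Example 3}

Let $\chi\in\{0,1\}$ and $h\ge0$ satisfy
\begin{equation}\label{hchi}
h\le\min\{\eta,\kappa_0+\nu_1\},\qquad\text{and}\qquad h\le\bar\nu_0-\kappa_0\ \text{ if }\chi=0 .
\end{equation}
For $t\in[j,j+1)$, define a planar system by
\begin{equation}\label{ex3}
\begin{aligned}
A(t)&=0, & C(t)&=\big(\pm e^{\kappa_1|j|},\ e^{-\kappa_0|j|}\big), && j\notin\cS,\\
A(t)&=\operatorname{diag}(0,hj),\quad & C(t)&=\big(0,\ \chi\sqrt{2hj}\,e^{-\bar\nu_0j}\big), && j\in\cS .
\end{aligned}
\end{equation}
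The sign is $+$ on the first half of the interval and $-$ on the second half. Along a solution, $x_1$ is constant and $|x_2|$ is nondecreasing. By \eqref{sparse}, the plant has nonuniform bounded growth with exponent $h\le\eta$. Direct integration gives
\begin{align}
G_{[j,j+1]}(x)&=e^{2\kappa_1|j|}x_1^2+e^{-2\kappa_0|j|}x_2(j)^2, && j\notin\cS,\label{ord}\\
G_{[j,t]}(x)&=\chi e^{-2\bar\nu_0j}\big(x_2(t)^2-x_2(j)^2\big), && j\in\cS,\ t\in[j,j+1].\label{spec}
\end{align}

Take $\sigma_0=3$. The bound \eqref{M0} follows from \eqref{ord} and the monotonicity of $|x_2|$. For $s\le t\le s+T$, we also have
\[
G_{[s,t]}(x)\lesssim e^{2\kappa_1|t|}x_1^2+e^{-2\kappa_0|t|}x_2(t)^2 .
\]
This gives \eqref{N1}. It gives \eqref{M1} too, because $|x_2(t)|\lesssim e^{h|s|}|x_2(s)|$ and $h-\kappa_0\le\nu_1$.

To prove \eqref{N0}, choose an ordinary interval $[i,i+1)\subset[t-3,t]$. If $\chi=0$, use \eqref{ord} on it, together with $|x_2(i)|\gtrsim e^{-h|t|}|x_2(t)|$ and $\kappa_0+h\le\bar\nu_0$. If $\chi=1$, then \eqref{ord} and \eqref{spec} give
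\[
G_{[i,t]}(x)\gtrsim x_1^2+e^{-2\kappa_0|t|}x_2(i)^2+e^{-2\bar\nu_0|t|}\big(x_2(t)^2-x_2(i)^2\big)\ge e^{-2\bar\nu_0|t|}|x(t)|^2 .
\]
Hence \eqref{ex3} belongs to $\cO(\bnu)$.

\section{Detectability with prescribed exponents}\label{sec-detect}

\begin{definition}
Let $\delta\in[0,\infty)$, $\gamma\in[0,\infty]$ and $\beta>0$. The system \eqref{sys} is $(\delta,\gamma)$-detectable at rate $\beta$ if there are a gain $L$ and a constant $K$ satisfying \eqref{error} and \eqref{gain}. For $\gamma=\infty$, condition \eqref{gain} is not imposed.
\end{definition}

We call a gain \emph{causal} if $L(t)$ is determined by the restrictions of $A$ and $C$ to $(-\infty,t]$, once the constants in the hypotheses are given. The following obstructions apply to all gains, causal or not.

\begin{proposition}\label{prop-lower}
Suppose that the indicated system is $(\delta,\gamma)$-detectable at some rate $\beta>0$.
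\begin{itemize}
\item[i)] For \eqref{ex1} with $a\equiv1$, we have $\gamma\ge\kappa_0$. With $a(t)=\log(3+|t|)$, we have $\gamma>\kappa_0$.
\item[ii)] For \eqref{ex2}, we have $\delta\ge g_0$.
\item[iii)] For \eqref{ex3}, if $\chi=0$ or $\gamma\le\bar\nu_0$, then $\delta\ge\kappa_0+\kappa_1+h$.
\end{itemize}
\end{proposition}

\begin{proof}
Write $E=\Phi_{A-LC}$.

i) Suppose that the conclusion fails. By \eqref{gain},
\[
\int_j^{j+1}|LC|\,d\tau\lesssim\sqrt{a(j+1)}\,e^{(\gamma-\kappa_0)j}=o(a(j))\qquad\text{as }j\to\infty .
\]
Then $E(j,0)=\exp\int_0^j(a-LC)\,d\tau\to\infty$, which contradicts \eqref{error}.

ii) As $C=0$ on special intervals, $E(j+\frac23,j+\frac13)=e^{g_0j}$ for all $j\in\cS$.

iii) Let $j'<j$ be consecutive elements of $\cS$, and put $s=j'+1$. On $[s,j)$ define
\[
z(t)=\big(\mp e^{-(\kappa_0+\kappa_1)\lfloor t\rfloor},\ 1\big)^\top ,
\]
with the sign opposite to that in \eqref{ex3}. Then $Az=0$ and $Cz=0$, so $z$ solves the error equation between its jumps. The jumps $\Delta_\tau$ occur at the points $\tau\in\frac12\Z\cap(s,j)$, and $|\Delta_\tau|\lesssim e^{-(\kappa_0+\kappa_1)\tau}$. By superposition,
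\begin{equation}\label{super}
E(j+1,j)z(j^-)=E(j+1,s)z(s)+\sum_\tau E(j+1,\tau)\Delta_\tau .
\end{equation}

Write $L=(L_1,L_2)^\top$. On $[j,j+1)$, the second component of the error satisfies the closed equation
\[
\dot e_2=\big(hj-\chi\sqrt{2hj}\,e^{-\bar\nu_0j}L_2(t)\big)e_2 .
\]
Since $\chi=0$ or $\gamma\le\bar\nu_0$, the second component of the left side of \eqref{super} is at least $\exp(hj-K'\sqrt j)$, with $K'$ independent of $j$.

Put $\theta=\delta-\kappa_0-\kappa_1$. By \eqref{error}, for large $j\in\cS$,
\[
\exp(hj-K'\sqrt j)\lesssim e^{\delta s-\beta(j-s)}+\sum_\tau e^{\theta\tau-\beta(j-\tau)}
\lesssim j\,e^{\max\{\theta,-\beta/2\}j}.
\]
In the last step we used that $s/j\to0$, that the sum has at most $2j$ terms, and that its exponent is affine in $\tau\in[0,j]$. Letting $j\to\infty$ gives $h\le\max\{\theta,-\beta/2\}$. Since $h\ge0$, it follows that $\theta\ge h$.
\end{proof}

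\section{From observability to detectability; main result}\label{sec-main}

Recall $\delta_M$ and $\delta_N$ from \eqref{corners}. For nondegenerate $\bnu$, define a subset of $[0,\infty)\times[0,\infty]$ by
\[
\cR(\bnu)=\{(\delta,\gamma):\delta\ge\delta_M,\ \gamma>\nu_0\}\cup\{(\delta,\gamma):\delta\ge\delta_N,\ \gamma>\bar\nu_0\}.
\]
For degenerate $\bnu$, define $\cR(\bnu)$ by the same formula with $\gamma\ge\nu_0$ and $\gamma\ge\bar\nu_0$.

\begin{theorem}\label{main}
Let $\bnu\in[0,\infty)^4\times[0,\infty]$, $\delta\in[0,\infty)$ and $\gamma\in[0,\infty]$. The following statements about the fixed-window class $\cO(\bnu)$ are equivalent.
\begin{itemize}
\item[i)] $(\delta,\gamma)\in\cR(\bnu)$.
\item[ii)] Every system in $\cO(\bnu)$ is $(\delta,\gamma)$-detectable at every rate $\beta>0$, by a causal gain.
\item[iii)] Every single-output system in $\cO(\bnu)$ with $n\le2$ is $(\delta,\gamma)$-detectable at some rate $\beta>0$.
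\end{itemize}
\end{theorem}

The implication from iii) to i) will follow from Proposition \ref{prop-lower}. We first construct the gains needed to pass from i) to ii).

\subsection{Auxiliary results on weighted Gramians}

Put $t_j=j\sigma_0$ for $j\in\Z$, and call $J_j=[t_j,t_{j+1})$ a \emph{cell}. Fix an integer $\ell\ge1$, let $T=(\ell+1)\sigma_0$, and set $r(t)=t_{j-\ell}$ for $t\in J_j$. Then $t-T<r(t)\le t-\sigma_0$.

A \emph{weight} is a measurable function $v\colon\R\to[0,1]$. Given a weight and $\lambda\ge0$, define
\[
Q(t)=\int_{r(t)}^te^{-2\lambda(t-\tau)}v(\tau)\,\Phi_A^\top(\tau,t)C^\top(\tau)C(\tau)\Phi_A(\tau,t)\,d\tau .
\]
Let $P_v(t)$ be the same integral with $\lambda=0$, so that $e^{-2\lambda T}P_v\le Q\le P_v$.

In this subsection we assume that, for some $\kappa\ge0$,
\begin{equation}\label{coercive}
P_v(t)\gtrsim e^{-2\kappa|t|}I .
\end{equation}
Given $\beta>0$, we take $\lambda=\beta+\kappa$ and use the locally bounded gain
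\begin{equation}\label{L}
L(t)=v(t)\,Q(t)^{-1}C^\top(t).
\end{equation}

\begin{lemma}\label{lem-error}
The gain \eqref{L} satisfies \eqref{error} with
\begin{itemize}
\item[a)] $\delta=\kappa+\bar\nu_1$, if \eqref{N} holds;
\item[b)] $\delta=\max\{g,\kappa+\nu_1\}$, if \eqref{M} and \eqref{kalman} hold.
\end{itemize}
\end{lemma}

\begin{proof}
On each cell $Q$ is Lipschitz, and almost everywhere
\[
\dot Q=-2\lambda Q-A^\top Q-QA+vC^\top C .
\]
At the grid points, $Q(t_j)\le Q(t_j^-)$. Let $\dot z=(A-LC)z+L\xi$ with $\xi$ locally bounded, and put $V=z^\top Qz$. Since $QL=vC^\top$,
\[
\dot V=-2\lambda V-v|Cz|^2+2v\,\xi^\top Cz\le-2\lambda V+|\xi|^2 .
\]
The jumps of $V$ are nonpositive, so
\begin{equation}\label{energy}
V(t)\le e^{-2\lambda(t-s)}V(s)+\int_s^t|\xi(\tau)|^2\,d\tau,\qquad t\ge s .
\end{equation}
Take $\xi=0$, and use \eqref{coercive} and $|t|\le|s|+(t-s)$. Every solution $e(\cdot)$ of the error equation then satisfies
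\begin{equation}\label{decay}
|e(t)|^2\lesssim e^{2\kappa|s|}e^{-2\beta(t-s)}\,e(s)^\top Q(s)e(s),\qquad t\ge s .
\end{equation}

a) It suffices to insert $Q(s)\le N(s-T,s)\lesssim e^{2\bar\nu_1|s|}I$ in \eqref{decay}.

b) Let $x$ solve $\dot x=Ax$ with $x(s)=e(s)$. Put $s'=s+T$ and $\Gamma=G_{[s,s']}(x)$. By \eqref{M1}, $\Gamma\lesssim e^{2\nu_1|s|}|e(s)|^2$. The difference $z=x-e$ solves $\dot z=(A-LC)z+LCx$ with $z(s)=0$. So \eqref{energy} gives $z^\top Qz\le\Gamma$ on $[s,s']$. By Lemma \ref{lem-growth} and \eqref{coercive},
\[
|e(t)|\le|x(t)|+|z(t)|\lesssim\big(e^{g|s|}+e^{(\kappa+\nu_1)|s|}\big)|e(s)|,\qquad s\le t\le s' .
\]
This is the required bound for $t\le s'$.

Since $r(s')>s$, we also have $x(s')^\top Q(s')x(s')\le\Gamma$. Hence $e(s')^\top Q(s')e(s')\le4\Gamma$. For $t\ge s'$, the bound follows from \eqref{decay} with initial time $s'$.
\end{proof}

\begin{lemma}\label{lem-gain}
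Assume \eqref{M} and \eqref{kalman}, and let $L$ be given by \eqref{L}.
\begin{itemize}
\item[a)] If $v(t)\|P_v(t)^{-1}\|\lesssim e^{2\gamma'|t|}$, then $\int_t^{t+1}\|L\|^2\,d\tau\lesssim\big(1+(\kappa+\nu_1)|t|\big)e^{2\gamma'|t|}$.
\item[b)] If $g=0$, then $\int_t^{t+1}\|L\|^2\,d\tau\lesssim e^{2\kappa|t|}$.
\end{itemize}
\end{lemma}

\begin{proof}
A unit interval meets a bounded number of cells, so it suffices to integrate over one cell. For $t\in J_j$, put
\[
\Psi(t)=e^{\lambda(t-t_j)}\Phi_A(t,t_j),\qquad S=\Psi^\top Q\Psi,\qquad H=\sqrt v\,C\Psi .
\]
Then $S(t_j)=Q(t_j)$, $\dot S=H^\top H$ and $L=\sqrt v\,\Psi S^{-1}H^\top$.

a) We have $v\tr(CQ^{-1}C^\top)=\tr(S^{-1}\dot S)=\frac{d}{dt}\log\det S$. Therefore
\[
\|L\|^2\le v^2\|Q^{-1}\|\tr(CQ^{-1}C^\top)\lesssim e^{2\gamma'|t_j|}\,\frac{d}{dt}\log\det S .
\]
By \eqref{M1} and \eqref{coercive},
\[
S(t_{j+1}^-)\le S(t_j)+e^{2\lambda\sigma_0}M(t_j,t_{j+1})\lesssim e^{2(\kappa+\nu_1)|t_j|}S(t_j).
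\]
So the increment of $\log\det S$ over $J_j$ is $\lesssim1+(\kappa+\nu_1)|t_j|$.

b) By Lemma \ref{lem-growth}, $\|\Psi\|\lesssim1$. Hence $\|L\|^2\lesssim\tr(S^{-1}\dot SS^{-1})=-\frac{d}{dt}\tr S^{-1}$. The integral of the last expression over $J_j$ is at most $\tr Q(t_j)^{-1}\lesssim e^{2\kappa|t_j|}$.
\end{proof}

\subsection{A saturated weight}

For $v\equiv1$, the gain estimate is governed by $\bar\nu_0$. To bring it down to $\nu_0$, we reduce $v$ whenever $P_v$ is small. This makes $P_v$ smaller at later times, so the weight might collapse to zero. The next lemma is the reason why it does not.

\begin{lemma}\label{lem-return}
Let $q\ge1$ be an integer, $Z\ge16$ and $\ell=4nq(4q+1)$. Let $G_0,\dots,G_{\ell+1}$ be positive definite quadratic forms on an $n$-dimensional space such that
\[
G_0+\dots+G_{\ell+1}\le Z^qG_0 .
\]
Put $w_0=1$. For $j=1,\dots,\ell$, let $w_j$ be the largest number in $(0,1]$ such that
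\[
w_j(G_j+G_{j+1})\le Z\sum_{i=0}^{j-1}w_iG_i .
\]
Then $w_j=1$ for some $j\in\{1,\dots,\ell\}$.
\end{lemma}

\begin{proof}
For positive definite forms, write $[F:F']=\max_{x\ne0}F(x)/F'(x)$. For $1\le j\le\ell+1$, put
\[
F_j=\sum_{i<j}w_iG_i,\qquad \rho_j=[G_j:F_j].
\]
Then $G_0\le F_j\le Z^qG_0$ and $\rho_j\le Z^q$. Suppose that $w_j<1$ for all $1\le j\le\ell$. Then $w_j[G_j+G_{j+1}:F_j]=Z$ for all these $j$.

Let $d_j=[F_{j+1}:F_j]=1+w_j\rho_j$. All eigenvalues of $F_{j+1}$ relative to $F_j$ are at least $1$. Hence, with determinants taken in any fixed basis,
\[
\prod_{j=1}^{\ell}d_j\le\prod_{j=1}^\ell\frac{\det F_{j+1}}{\det F_j}\le Z^{nq}.
\]
So fewer than $4nq$ indices satisfy $d_j>Z^{1/4}$. We call the other indices in $\{1,\dots,\ell\}$ \emph{slow}. They form at most $4nq$ runs of consecutive integers.

If $j$ is slow, then $w_j\rho_j\le Z^{1/4}$ and
\[
Z\le w_j\rho_j+w_jd_j\rho_{j+1}\le Z^{1/4}(1+w_j\rho_{j+1}).
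\]
Thus $w_j\rho_{j+1}\ge Z^{3/4}-1\ge Z^{1/2}$. Since $w_j\max\{1,\rho_j\}\le Z^{1/4}$, we obtain
\[
\rho_{j+1}\ge Z^{1/4}\max\{1,\rho_j\}.
\]
As all $\rho_j$ are at most $Z^q$, each run has length at most $4q$. Consequently $\ell<4nq+4nq\cdot4q=\ell$, a contradiction.
\end{proof}

It is essential that $\ell$ does not depend on $Z$, because below $Z$ grows exponentially with time.

\begin{proposition}\label{prop-weight}
Assume \eqref{M} and \eqref{kalman}, and let $\gamma'>\nu_0$. There are $\ell\ge1$, $\Lambda>0$ and a causal weight $v$ such that
\begin{equation}\label{fixed}
v(t)=\min\big\{1,\ \Lambda e^{2\gamma'|t|}\lambda_{\min}(P_v(t))\big\}\qquad\text{for all }t\in\R,
\end{equation}
and $v\equiv1$ on at least one of any $\ell$ consecutive cells. In particular, \eqref{coercive} holds with $\kappa=\nu_0+g$, and $v(t)\|P_v(t)^{-1}\|\le\Lambda e^{2\gamma'|t|}$.
\end{proposition}

\begin{proof}
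\emph{Step 1: the parameters.} Let $\varepsilon=\gamma'-\nu_0$. Choose an integer $q\ge1$ with $q\varepsilon\ge\nu_0+\nu_1$, and put $\ell=4nq(4q+1)$. Write $G_j=G_{J_j}$. By \eqref{M0} and \eqref{M1}, these forms are positive definite, and there is $K_1\ge16$ such that for all $i\in\Z$,
\[
G_i+\dots+G_{i+\ell+1}\le K_1e^{2(\nu_0+\nu_1)|t_i|}G_i\le Z_i^q\,G_i,\qquad\text{where } Z_i=K_1e^{2\varepsilon|t_i|}.
\]

\emph{Step 2: subsolutions on half-lines.} Fix $i_0\in\Z$ and put $w_{i_0}=1$. Apply Lemma \ref{lem-return} to $G_{i_0},\dots,G_{i_0+\ell+1}$ with $Z=Z_{i_0}$. Keep the resulting numbers $w_j$ up to the first index $i_1>i_0$ with $w_{i_1}=1$. Restart the procedure at $i_1$, and continue in this way. We obtain indices $i_0<i_1<\cdots$ with $i_{p+1}-i_p\le\ell$ and $w_{i_p}=1$, and
\[
w_j(G_j+G_{j+1})\le Z_{i_p}\sum_{i=i_p}^{j-1}w_iG_i\qquad\text{for }i_p<j\le i_{p+1}.
\]

Let $w$ be the weight equal to $w_j$ on $J_j$ for $j\ge i_0$, and to $0$ elsewhere. Take $t\in J_j$ with $i_p<j\le i_{p+1}$. Then $r(t)\le t_{i_p}\le t$ and $[t,t+\sigma_0]\subset J_j\cup J_{j+1}$. By \eqref{M0}, every solution $x$ satisfies
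\[
w(t)|x(t)|^2\lesssim e^{2\nu_0|t|}\,w_j(G_j+G_{j+1})(x)\le e^{2\nu_0|t|}Z_{i_p}\,x(t)^\top P_w(t)x(t).
\]
Moreover, $Z_{i_p}\le K_1e^{2\varepsilon T}e^{2\varepsilon|t|}$. So there is $\Lambda$, independent of $i_0$, such that
\[
w(t)\le\Lambda e^{2\gamma'|t|}\lambda_{\min}(P_w(t))\qquad\text{for }t\ge t_{i_0+1}.
\]
Fix this $\Lambda$, and denote the right side of \eqref{fixed} by $\cF(v)(t)$. We have shown that $w\le\cF(w)$ on $[t_{i_0+1},\infty)$.

\emph{Step 3: monotone iteration.} The map $\cF$ sends weights to weights and preserves their order. Put $v_0\equiv1$ and $v_{k+1}=\cF(v_k)$. This sequence decreases pointwise to a weight $v$, and $v=\cF(v)$ by dominated convergence. Each $v_k$ is causal, and hence so is $v$.

The value $\cF(w)(t)$ involves $w$ only on $[t-T,t]$. By induction on $k$, the weight $w$ of Step 2 therefore satisfies
\[
w\le v_k\qquad\text{on }[t_{i_0+1}+kT,\infty).
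\]
Now fix $\ell$ consecutive cells. For each $k$, choosing $i_0$ sufficiently negative shows that $v_k\equiv1$ on one of them. One of these cells serves for infinitely many $k$, and $v\equiv1$ on it.

\emph{Step 4: the estimates.} Let $t\in J_j$, and choose $i\in\{j-\ell,\dots,j-1\}$ with $v\equiv1$ on $J_i$. By \eqref{M0} and Lemma \ref{lem-growth},
\[
x(t)^\top P_v(t)x(t)\ge G_i(x)\gtrsim e^{-2\nu_0|t|}|x(t_i)|^2\gtrsim e^{-2(\nu_0+g)|t|}|x(t)|^2 .
\]
This is \eqref{coercive}. The bound on $v\|P_v^{-1}\|$ follows from \eqref{fixed}.
\end{proof}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem \ref{main}]
Consider the nondecreasing function
\[
D(\kappa)=\min\big\{\kappa+\bar\nu_1,\ \max\{g,\kappa+\nu_1\}\big\}.
\]
We have $\delta_N=D(\bar\nu_0)$ and $\delta_M=D(\nu_0+g)$. If $\bnu$ is degenerate, then $g=0$ or $\bar\nu_0=\nu_1=0$. In either case one quadrant contains the other, so
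\begin{equation}\label{Rdeg}
\cR(\bnu)=\{\delta\ge D(\kappa_0),\ \gamma\ge\kappa_0\},\qquad D(\kappa_0)=\min\{\delta_M,\delta_N\}.
\end{equation}

$i)\Rightarrow ii)$. Take a system in $\cO(\bnu)$ and $\beta>0$. If a causal weight satisfies \eqref{coercive}, then the gain \eqref{L} is causal. By Lemma \ref{lem-error}, it satisfies \eqref{error} with nonuniformity $D(\kappa)$. It remains to choose the weight.

\begin{itemize}
\item Suppose that $\delta\ge\delta_N$ and $\gamma>\bar\nu_0$. Take $v\equiv1$ and $\ell=1$. By \eqref{N0}, condition \eqref{coercive} holds with $\kappa=\bar\nu_0$. Lemma \ref{lem-gain} a), with $\gamma'=\bar\nu_0$, gives \eqref{gain}.

\item Suppose that $\delta\ge\delta_M$ and $\gamma>\nu_0$. Choose $\gamma'\in(\nu_0,\gamma)$ and take the weight of Proposition \ref{prop-weight}. Then $\kappa=\nu_0+g$, and Lemma \ref{lem-gain} a) gives \eqref{gain}.

\item Suppose that $\bnu$ is degenerate, so that \eqref{Rdeg} applies. Take $v\equiv1$ and $\ell=1$. If $\bar\nu_0=\nu_1=0$, then \eqref{coercive} holds with $\kappa=\kappa_0=0$, and Lemma \ref{lem-gain} a) with $\gamma'=0$ gives \eqref{gain} with $\gamma=0$. If $g=0$, then \eqref{M0} and Lemma \ref{lem-growth} give $G_{[t-\sigma_0,t]}(x)\gtrsim e^{-2\nu_0|t|}|x(t)|^2$. Together with \eqref{N0}, this yields \eqref{coercive} with $\kappa=\kappa_0$. Lemma \ref{lem-gain} b) then gives \eqref{gain} with $\gamma=\kappa_0$.
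\end{itemize}

$ii)\Rightarrow iii)$. This is immediate.

$iii)\Rightarrow i)$. We apply Proposition \ref{prop-lower} to the systems of Section \ref{sec-examples}. Example 1 gives $\gamma\ge\kappa_0$, with strict inequality if $\bnu$ is nondegenerate. Example 2 gives $\delta\ge g_0$.

In Example 3, take $\chi=0$ and $h=\min\{g,\bar\nu_0-\kappa_0\}$. This choice satisfies \eqref{hchi}, because either $\kappa_0=\nu_0$ or $h=0$. It gives $\delta\ge\kappa_1+\min\{\nu_0+g,\bar\nu_0\}$. Now
\[
\delta_N=\max\{g_0,\ \bar\nu_0+\kappa_1\},\qquad \delta_M=\max\{g_0,\ \nu_0+g+\kappa_1\}.
\]
The two lower bounds together therefore say that $\delta\ge\min\{\delta_M,\delta_N\}$. By \eqref{Rdeg}, this finishes the degenerate case.

Let $\bnu$ be nondegenerate. If $\bar\nu_0\le\nu_0$, then $\gamma>\bar\nu_0$ and $\delta_N\le\delta_M$, so $(\delta,\gamma)\in\cR(\bnu)$. Suppose that $\nu_0<\bar\nu_0$, so that $\gamma>\nu_0=\kappa_0$. If also $\gamma>\bar\nu_0$, then $\delta\ge\min\{\delta_M,\delta_N\}$ is enough. If $\gamma\le\bar\nu_0$, use Example 3 with $\chi=1$ and $h=g$, which satisfies \eqref{hchi}. It gives $\delta\ge\nu_0+\kappa_1+g=\delta_M$, and again $(\delta,\gamma)\in\cR(\bnu)$.
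\end{proof}

\begin{remark}
The weight $v\equiv1$ does not suffice for Theorem \ref{main}. Suppose that $\nu_0<\bar\nu_0$ and $\delta_N<\delta_M$, and consider \eqref{ex3} with $\chi=1$ and $h=g$. The gain \eqref{L} with $v\equiv1$ attains the nonuniformity $\delta_N$. By Proposition \ref{prop-lower} iii), it must then violate \eqref{gain} for every $\gamma\le\bar\nu_0$.
\end{remark}

\subsection{Two consequences}

The proof shows that either Gramian alone implies detectability. This is of interest because NUCO was first defined, on the half-line, by \eqref{M} alone \cite{H}.

\begin{corollary}\label{cor-one}
Let the window be fixed.
\begin{itemize}
\item[a)] If \eqref{M} holds, then \eqref{sys} is $(2\nu_0+2\nu_1,\gamma)$-detectable at every rate, for every $\gamma>\nu_0$.
\item[b)] If \eqref{N} holds, then \eqref{sys} is $(\bar\nu_0+\bar\nu_1,\infty)$-detectable at every rate.
\end{itemize}
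Neither hypothesis guarantees a smaller nonuniformity, even with unrestricted gains.
\end{corollary}

\begin{proof}
For a), take $\eta=\infty$ and combine Proposition \ref{prop-weight}, Lemma \ref{lem-error} b) and Lemma \ref{lem-gain} a). For b), use Lemma \ref{lem-error} a) with $v\equiv1$ and $\kappa=\bar\nu_0$. Optimality follows from Theorem \ref{main} with $\gamma=\eta=\infty$. In case a) take $(\bar\nu_0,\bar\nu_1)=(2\nu_0+\nu_1,\nu_1)$, and in case b) take $(\nu_0,\nu_1)=(\bar\nu_0,\bar\nu_1)$.
\end{proof}

We turn to the control system $\dot x=A(t)x+B(t)u$, whose Gramians are
\[
W(s,t)=\int_s^t\Phi_A(s,\tau)B(\tau)B^\top(\tau)\Phi_A^\top(s,\tau)\,d\tau,
\qquad
\widetilde W(s,t)=\Phi_A(t,s)W(s,t)\Phi_A^\top(t,s).
\]
Let $\mathcal C(\bnu)$ be the class of such systems for which, with a fixed window, $\widetilde W$ satisfies the bounds in \eqref{M}, $W$ satisfies the bounds in \eqref{N}, and \eqref{kalman} holds. These systems are nonuniformly completely controllable on $\R$ in the sense of \cite{HM}.

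\begin{corollary}\label{cor-dual}
We have $(\delta,\gamma)\in\cR(\bnu)$ if and only if every system in $\mathcal C(\bnu)$ admits, for every $\beta>0$, a feedback gain $F$ such that $\Phi_{A-BF}$ satisfies the bound in \eqref{error} and $F$ satisfies the bound in \eqref{gain}.
\end{corollary}

\begin{proof}
We use the dual system, as in \cite{HM}. Put $\hat A(t)=A^\top(-t)$ and $\hat C(t)=B^\top(-t)$. Then $\Phi_{\hat A}(t,s)=\Phi_A^\top(-s,-t)$, and the Gramians of $(\hat A,\hat C)$ are $M(s,t)=\widetilde W(-t,-s)$ and $N(s,t)=W(-t,-s)$. Moving the factor $e^{|t|}$ from one endpoint of an interval to the other changes only the functions $\vartheta_i,\varrho_i,\alpha$. So this transformation is a bijection from $\mathcal C(\bnu)$ onto $\cO(\bnu)$.

The gains correspond through $F(t)=L^\top(-t)$, which preserves \eqref{gain} up to the constant. Moreover,
\[
\Phi_{A-BF}(t,s)=\Phi_{\hat A-L\hat C}^\top(-s,-t).
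\]
Since $e^{\delta|t|}\le e^{\delta|s|}e^{\delta(t-s)}$, the bound \eqref{error} at rate $\beta+\delta$ for either system implies it at rate $\beta$ for the other. The claim follows from Theorem \ref{main}.
\end{proof}

\subsection{A counterexample}\label{sec-counter}

Finally, we allow the window in Definition \ref{def-nuco} to depend on $t$. The functions $\vartheta_i$ and $\varrho_i$ can then absorb all the dependence on $t$.

\begin{proposition}\label{prop-window}
\leavevmode
\begin{itemize}
\item[a)] A system is \textnormal{CO} if and only if it is \textnormal{NUCO} for some window $\sigma_0(\cdot)$. All four exponents can then be taken equal to zero.
\item[b)] Let $\sigma_0\colon\R\to(0,\infty)$ tend to infinity as $|t|\to\infty$. The planar system
\[
A=0,\qquad C(t)=\big(1,\ e^{-t^2}\big)
\]
is \textnormal{NUCO} with window $\sigma_0(\cdot)$ and zero exponents, but it is not \textnormal{NUED}.
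\end{itemize}
\end{proposition}

\begin{proof}
a) NUCO clearly implies CO. Conversely, for each $j\in\Z$ choose $f_j>j$ with $M(j,f_j)>0$. Take a continuous function $\sigma_0$ with
\[
\sigma_0(t)\ge\max\{1+|t|,\ f_{\lceil t\rceil}-t\}.
\]
For each $\sigma$, the set $\{t:\sigma_0(t)\le\sigma\}$ is compact. On this set, $M(t,t+\sigma)$ and $N(t,t+\sigma)$ are continuous and positive definite. Their extreme eigenvalues over the set define $\vartheta_i(\sigma)$ and $\varrho_i(\sigma)$. If the set is empty, any positive values will do.

b) The functions $1$ and $e^{-t^2}$ are linearly independent on every interval. Hence $M(t,t+\sigma)=N(t,t+\sigma)>0$ for all $t\in\R$ and $\sigma>0$. The set $\{t:\sigma_0(t)\le\sigma\}$ has compact closure, so NUCO follows as in a).

Let $z(t)=(-e^{-t^2},1)^\top$ and $f(t)=(2te^{-t^2},0)^\top$. Since $Cz=0$, we have $\dot z=(A-LC)z+f$ for every gain $L$. If \eqref{error} held, variation of constants would give
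\[
1\le|z(t)|\le Ke^{-\beta t}\Big(|z(0)|+\int_0^\infty e^{(\delta+\beta)\tau}|f(\tau)|\,d\tau\Big)\qquad\text{for all }t\ge0 .
\]
The integral is finite, so this fails for large $t$.
\end{proof}

The coefficients in b) are bounded, so adding bounded growth to the hypotheses does not restore detectability.

\section{Conclusions}\label{sec-concl}

For systems on $\R$ with a fixed window, we have found all the combinations of nonuniformity and gain growth that nonuniform complete observability guarantees. The answer is the same whether one asks for some decay rate or for every decay rate, and whether or not the gain is required to be causal. It is a statement about the whole class $\cO(\bnu)$; a particular system may admit better exponents.

Two questions are left open here. The first is to find the corresponding region for growing windows, when the functions $\vartheta_i$ and $\varrho_i$ are restricted so as to exclude Proposition \ref{prop-window}. The second is whether the quadrant of $\delta_M$ persists in infinite dimensions, since the length $\ell$ in Lemma \ref{lem-return} depends on $n$.

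\end{document}
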